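# Minimax Rates for Extrapolating the Learning Curve of Nearest Neighbor Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $n$ labeled observations can predict the expected error of the $k$-nearest neighbor ($k$-NN) classifier trained on $N\ge n$ observations, with no assumption on the distribution. Put $t=N/n$. In every fixed dimension, the minimax error is
$$\inf_{0\le s<1,\ s\le t-1}\Big(\frac{1+s}{1-s}\Big)^{k}\Big(\frac kn\Big)^{(1+s)/(2t)}$$
up to a factor polynomial in $2+t^{-1}\log(n/k)$. This holds for all $N\ge n$ and all odd $k$ up to a constant fraction of $n$. For fixed $k$, the exponent is that of the unseen species problem. Once $k$ exceeds a multiple of $\log n$, the rate becomes $(k/n)^{1/(2t)}$. We also show that knowing the feature distribution changes the problem: for fixed $k$, the minimax error is then of exact order $\min\{1,(N^k/n^{k+1})^{1/2}\}$.

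## 1 Introduction

The learning curve of a classifier gives its expected error as a function of the training size. Whether to collect more data depends on the part of this curve beyond the sample in hand, which cross-validation does not reach. Extrapolating the curve is an old problem; see [19] for a review.

Earlier work falls into three groups. The first fits a power law or another parametric form to errors measured on sub-samples [2, 19]. For nearest neighbors, such fits are supported by asymptotic expansions with $k$ fixed and smooth densities [5, 14]. The second group concerns what can be learned about performance from few observations. The error of the best linear predictor can be estimated early under distributional assumptions [9], whereas assumption-free tests that treat the learner as a black box have little power unless $n\gg N$ [10]. The third group concerns unseen species [4, 6, 11, 12, 18], which correspond to a learner that memorizes a discrete sample. There, sharp distribution-free rates are known.

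These results do not give the attainable accuracy for $k$-NN. The case $k\to\infty$ is of particular interest, since universal consistency requires it. It is also where the species method breaks down: the weights of the natural unbiased estimator grow exponentially in $k$ for every $t>1$.

Our estimator treats the two classes separately. The $k$-NN vote is a race between them, and sub-sampling changes the rank that each class must reach. We continue the sub-sampling weights to "acceptance probabilities" above one and truncate them in the Hankel frequency domain. The cost of this truncation can be controlled uniformly in $k$.

We make three contributions.

*(i)* We construct an explicit estimator and bound its error for all distributions on $\mathbb R^d\times\{0,1\}$, all $N\ge n$, and all odd $k\le cn$.

*(ii)* We prove a matching lower bound throughout this range. The optimal exponent undergoes a transition when $k$ is of order $\log n$, and we compute it across the transition.

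*(iii)* For fixed $k$ and a known feature distribution, we find the minimax error up to constants. Extrapolation is then possible exactly when $N=o(n^{1+1/k})$.

Section 2 fixes the setting and Section 3 defines the estimator. The results are stated and discussed in Section 4. Section 5 decomposes the error, and Section 6 contains the proofs.

## 2 Preliminaries

### 2.1 Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ if $a\le Cb$, and
$$a\lesssim_r b\quad\text{if}\quad a\le C(2+r)^C\,b .$$
The symbols $\asymp$ and $\asymp_r$ denote the two-sided versions.

Let $\varphi_j(u)=e^{-u}u^j/j!$. Let $L_j$ be the Laguerre polynomial of degree $j$, and put $\ell_j(y)=e^{-y/2}L_j(y)$. We use the following classical facts [16, Chapters 5 and 7; 17]. The $\ell_j$ form an orthonormal basis of $L^2[0,\infty)$, and
$$\ell_j(0)=1,\qquad|\ell_j|\le1,\qquad (y\ell_j')'+\big(j+\tfrac12-\tfrac y4\big)\ell_j=0. \tag{1}$$
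The Hankel transform $Hf(y)=\int_0^\infty f(u)J_0(2\sqrt{uy})\,du$ extends to a unitary involution of $L^2[0,\infty)$, and $|J_0(z)|\le\min\{1,z^{-1/2}\}$. Finally, for $\tau>0$,
$$H\big[\tau^{-1}\varphi_j(\cdot/\tau)\big](y)=e^{-\tau y/2}\ell_j(\tau y). \tag{2}$$

### 2.2 Learning Curve Extrapolation

Equip $\mathbb R^d$ with any norm, and let $D_n=\{(X_q,Y_q)\}_{q=1}^n$ be an i.i.d. sample from a distribution $\mathrm P$ on $\mathbb R^d\times\{0,1\}$. Let $k=2h-1$ be odd. Distance ties are broken uniformly at random. Denote by $R_{k,N}(\mathrm P)$ the probability that $k$-NN, trained on $N$ i.i.d. observations, misclassifies an independent test point. The minimax extrapolation error is
$$\mathfrak M(n,N,k)=\inf_{\widehat R}\ \sup_{\mathrm P}\ \mathbb E\big|\widehat R(D_n)-R_{k,N}(\mathrm P)\big| .$$
Throughout,
$$t=N/n\ge1,\qquad m=n/k,\qquad \xi=t^{-1}\log m,$$
and
$$\rho=\inf_{0\le s<1,\ s\le t-1}\Big(\frac{1+s}{1-s}\Big)^{k}m^{-(1+s)/(2t)} . \tag{3}$$

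## 3 Main Algorithm

### 3.1 Sub-sampled Votes

Ordering the training points by distance from a query turns their labels into a binary word $\sigma$. For $i,j\ge0$, put $\mathrm{vote}_{ij}(\sigma)=1$ if the $(j+1)$-th one of $\sigma$ occurs strictly before its $(i+1)$-th zero, and $\mathrm{vote}_{ij}(\sigma)=0$ otherwise. A missing letter has position $\infty$. The $k$-NN rule is $\mathrm{vote}_{h-1,h-1}$, and we use this to define it for samples smaller than $k$ as well.

Suppose for a moment that $t\le 1$ and that each point is retained with probability $t$. The $h$-th retained point of a class is the $(j+1)$-th point of that class with the Pascal probability
$$\binom j{h-1}t^h(1-t)^{j-h+1}=t\int_0^\infty e^{-y}L_{h-1}(y)L_j(ty)\,dy . \tag{4}$$
The two classes are sub-sampled independently. Hence sub-sampled $k$-NN is a mixture of the rules $\mathrm{vote}_{ij}$ with product weights.

For $1<t<2$, the absolute values of the weights (4) sum to $(t/(2-t))^h$. For $t\ge2$ the sum diverges. We therefore truncate the integral in (4).

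### 3.2 The Extrapolation Estimator

Fix a smooth function $\chi$ that is positive on $(-1,1)$, vanishes elsewhere, and satisfies $\sum_{r\in\mathbb Z}\chi(y-r)=1$.

**Algorithm 1.** The input is $D_n$, $k$ and $N$.

1. Let $\widehat R^{ij}$ be the leave-one-out error of $\mathrm{vote}_{ij}$ on $D_n$, averaged over the tie-breaking.
2. For integers $r,j\ge0$, put
$$w_{r,j}=t\int_0^\infty\chi(y-r)\,e^{-y}L_{h-1}(y)L_j(ty)\,dy .$$
3. Output
$$\widehat R=\sum_{r+r'\le\xi-3}\ \sum_{i,j\ge0}w_{r,i}\,w_{r',j}\,\widehat R^{ij}. \tag{5}$$

The inner series converges absolutely by Proposition 2 below. An empty sum is zero.

## 4 Theoretical Results and Statements

### 4.1 Results for Unknown Distributions

There is an absolute constant $m_0$ such that the next two theorems hold for all $d\ge1$, all odd $k$, and all $N\ge n\ge m_0k$.

**Theorem 1.** For every $\mathrm P$, the estimator (5) satisfies
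$$\mathbb E|\widehat R-R_{k,N}(\mathrm P)|\le C\,5^d(2+\xi)^C\rho .$$

**Theorem 2.** We have $\mathfrak M(n,N,k)\ge c\,(2+\xi)^{-C}\rho$. This holds even if $X$ is supported on a line and $Y$ is a function of $X$.

Lemma 1 below shows that $e^{-\xi}\le\rho\le e^{-\xi/2}$. For fixed $d$, the two bounds therefore differ only by a power of $2+\log(1/\rho)$.

**Corollary 1.** Fix $d$, and let $N\ge n\ge m_0k$.

1. If $k\ge\log(n/k)/(4t)$, then $\mathfrak M$ equals $(k/n)^{n/(2N)}$ up to a factor polynomial in $2+\xi$.
2. If $t$ is fixed and $k/\log n\to\kappa\in[0,\infty)$, then $\mathfrak M=n^{-\beta+o(1)}$, where
$$\beta=\sup_{0\le s<1,\ s\le t-1}\Big\{\frac{1+s}{2t}-\kappa\log\frac{1+s}{1-s}\Big\}.$$
In particular, $\beta=\min\{1/2,1/t\}$ when $\kappa=0$.
3. Along any sequence of parameters, $\mathfrak M\to0$ if and only if $N=o(n\log(n/k))$.

### 4.2 Results for a Known Feature Distribution

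Define $\mathfrak M^\circ$ as $\mathfrak M$, but allow the estimator to depend on the marginal $\mathrm P_X$. This models unlimited unlabeled data.

**Theorem 3.** For all $N\ge n\ge2k$,
$$c_k\min\Big\{1,\sqrt{N^k/n^{k+1}}\Big\}\le\mathfrak M^\circ(n,N,k)\le C_{k,d}\min\Big\{1,\sqrt{N^k/n^{k+1}}\Big\},$$
where the positive constants depend only on their subscripts.

### 4.3 Comments and Discussions

#### 4.3.1 Comments on the Rates

Consider predicting the effect of doubling the sample. Up to logarithms, the optimal error is $n^{-1/2}$ for fixed $k$, but $(k/n)^{1/4}$ once $k\ge\frac18\log n$. More generally, small $k$ allows a nearly parametric rate for all $t\le2$. For $k\ge\frac14\log n$, the exponent starts to deteriorate at $t=1$.

Theorem 3 shows that, for fixed $k$, the logarithmic limit on $t$ is caused by the unknown feature distribution. When that distribution is known, $n$ labels predict the error of $1$-NN at every training size $o(n^2)$.

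#### 4.3.2 Comparison with Previous Work

The closest results concern species. Continuing sub-sampling weights beyond $t=1$ is the idea of Good and Toulmin [6]. Smoothed versions are due to Efron and Thisted [4] and to Orlitsky, Suresh and Wu [11], whose analysis involves Bessel functions. The range $n\log n$ was reached in [11, 18]. Polyanskiy and Wu [12] obtained the rate $n^{-\min\{1/2,1/t\}}$ up to logarithms. Corollary 1 shows that this exponent extends to $k$-NN for $k=o(\log n)$, and gives the different exponent that takes over for larger $k$.

Sub-sampled nearest neighbor rules were expressed through rank weights in [1, 7]. Hang, Cai, Yang and Lin [8] use Pascal-type weights for class-dependent Bernoulli acceptance. In (4), ranks are counted within each class, which makes the weights factorize. A related problem, extrapolation in the number of classes, is treated by regression in [21].

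Our proofs use Stone's cone argument [15] and the deletion argument of Devroye and Wagner [3]. Priors on approximately normalized measures are taken from [20]. Laguerre functions were used in lower bounds for Poisson mixtures in [13]. The main additional ingredient is Lemma 3, a localization estimate that is uniform in $k$ and yields both the upper and the lower bound.

## 5 Error Analysis

Let $\overline R^{ij}(\lambda)$ be the expected error of $\mathrm{vote}_{ij}$ when the training size is Poisson with mean $\lambda$. Put $\overline R_k=\overline R^{h-1,h-1}$. All these errors are integrals of a single bounded function.

**Proposition 1.** There is a measurable $\Phi:[0,\infty)^2\to[0,1]$, depending only on $\mathrm P$ and $N$, such that for all $i,j\ge 0$ and $\tau>0$,
$$\overline R^{ij}(N/\tau)=\iint\Phi(u,v)\,\tau^{-1}\varphi_i(u/\tau)\,\tau^{-1}\varphi_j(v/\tau)\,du\,dv .$$

To describe the weights, define
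$$\Lambda_\kappa(y)=\sup_{0\le s<1}\Big\{\frac{(1+s)y}2-\kappa\log\frac{1+s}{1-s}\Big\},\qquad z(u)=\frac{|u-h|}{\sqrt h},\qquad\omega(u)=\frac{1}{\sqrt h\,(1+z(u))^{4}} .$$
Note that $\int_0^\infty\omega\asymp1$, and that $\sum_{j\ge0}\omega(\tau j)\lesssim1$ for $\tau\ge1/2$.

**Proposition 2.** We have $|w_{r,j}|\le K_r\,\omega(tj)$, where
$$K_r\lesssim_r t^Ce^{t(r+1)/2-\Lambda_{k/2}(r)}.$$
The functions $f_r=\sum_jw_{r,j}\,t^{-1}\varphi_j(\cdot/t)$ satisfy $\|f_r\|_1\lesssim_re^{-\Lambda_{k/2}(r)}$, and $\sum_{r\ge0}f_r=\varphi_{h-1}$ in $L^1$.

Let $\widetilde R$ be the sum (5) with $\widehat R^{ij}$ replaced by $\overline R^{ij}(n)$. Then
$$|\widehat R-R_{k,N}|\le|\widetilde R-\overline R_k(N)|+|\widehat R-\widetilde R|+|\overline R_k(N)-R_{k,N}|. \tag{6}$$
We call these three terms the truncation error, the sample error and the Poissonization error.

### 5.1 Bounding the Truncation Error Term

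**Proposition 3.** $|\widetilde R-\overline R_k(N)|\lesssim_\xi\rho$.

### 5.2 Bounding the Sample Error Term

**Proposition 4.** $\mathbb E|\widehat R-\widetilde R|\lesssim_\xi5^d\rho$.

### 5.3 Bounding the Poissonization Error Term

**Proposition 5.** If $N\ge2k$ and $\lambda>0$, then
$$|\overline R_k(\lambda)-R_{k,N}|\lesssim\sqrt k\,\big(|\lambda-N|+\sqrt\lambda\big)/N.$$

## 6 Proofs

### 6.1 Analytic Lemmas

**Lemma 1.** The function $\Lambda_\kappa$ is nonincreasing in $\kappa$, vanishes at $0$, and satisfies
$$\Lambda_\kappa'(y)=\tfrac12\Big(1+\sqrt{(1-4\kappa/y)_+}\Big)\in[\tfrac12,1].$$
Moreover, $\Lambda_k(r+r')\le\Lambda_{k/2}(r)+\Lambda_{k/2}(r')$, with equality if $r=r'$. Finally,
$$\rho=\max_{0\le l\le\xi}m^{-1/2}e^{tl/2-\Lambda_k(l)}. \tag{7}$$
In particular, $\rho\ge m^{-1/2}$ and $e^{-\xi}\le e^{-\Lambda_k(\xi)}\le\rho\le e^{-\xi/2}$.

*Proof.* The supremum defining $\Lambda_\kappa(y)$ is attained at $s(y)=\sqrt{(1-4\kappa/y)_+}$. This gives the derivative. The other properties of $\Lambda$ follow directly from its definition.

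Now let $\kappa=k$, and recall that $m=e^{t\xi}$. If $s\le t-1$ and $l\le\xi$, then
$$t(l-\xi)/2-(1+s)l/2\le-(1+s)\xi/2 .$$
So every term in (7) is at most every term in (3). If $s(\xi)\le t-1$, equality holds at $l=\xi$, $s=s(\xi)$. Otherwise it holds at $s=t-1$ and any $l<\xi$ with $s(l)=t-1$. The last claims follow by taking $l=0$, $l=\xi$ and $s=0$. ∎

For an integer $p\ge0$ and a real $r\ge0$, put $\nu=4p+2$, $I_r=[r-1,r+1]\cap[0,\infty)$, and
$$\tilde\ell_p(y)=\frac{y\ell_p'(y)}{\sqrt\nu},\qquad\theta_p(y)=e^{y/2-\Lambda_{p+1/2}(y)}=\exp\Big(-\frac12\int_0^y\sqrt{(1-\nu/s)_+}\,ds\Big).$$
The next lemma is a coarse but uniform form of the classical Laguerre asymptotics.

**Lemma 2.** For all $p\ge0$ and $r\ge0$,
$$\|\ell_p\|_{L^2(I_r)}+\|\tilde\ell_p\|_{L^2(I_r)}\lesssim_r\nu^{-1/4}\theta_p(r).$$
If $r\ge2$, then also $\|\ell_p\|_{L^2[r-1/2,\,r+1/2]}\gtrsim_r\nu^{-1/4}\theta_p(r)$.

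*Proof.* Drop the index $p$ and put $E=\ell^2+\tilde\ell^2$. We first show that
$$E(y)\lesssim(\nu y)^{-1/2}\quad(y\le1),\qquad E(y)\asymp_y\nu^{-1/2}\theta(y)^2\quad(y\ge1). \tag{8}$$
We use an energy estimate. If $W''+qW=0$ on an interval where $q$ is positive and monotone, then $(qW^2+W'^2)'=q'W^2$. Hence $qW^2+W'^2$ varies by a factor of at most $\max q/\min q$.

*The range $y\le1/(4\nu)$.* Integrating (1) gives $|\ell'|\le\nu/4$. So $15/16\le\ell\le1$ and $|y\ell'|\le1/16$, and (8) holds.

*The range $1/(4\nu)\le y\le\nu/2$.* Put $x=2\sqrt y$ and $W(x)=\sqrt x\,\ell(y)$. Then $W''+qW=0$, where
$$q=\frac{\nu-y}4+\frac1{4x^2}$$
is decreasing and lies in $[\nu/8,\nu/2]$. Also $W'=(\ell/2+2y\ell')/\sqrt x$. The energy is of order $\sqrt\nu$ at the left endpoint, hence throughout. Since $\nu x^2\ge1$, this gives $y\ell^2+\tilde\ell^2\asymp\sqrt{y/\nu}$, which implies (8).

*The range $y\ge\nu/2$.* Here powers of $\nu$ are absorbed by $\asymp_y$. The function $V=\sqrt y\,\ell$ satisfies $V^2+V'^2\asymp_yE$ and $V''=qV$, where now
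$$q=\frac14-\frac\nu{4y}-\frac1{4y^2}.$$
This $q$ is increasing, satisfies $|q|\le1$, and vanishes at a point $y_*\in(\nu,\nu+\frac12)$. Moreover, $|q|\gtrsim1/\nu$ when $|y-y_*|\ge1$. The energy estimate on $[\nu/2,y_*-1]$ and Gronwall's inequality on $[y_*-1,y_*+1]$ give $E\asymp_y1$. Since $\theta\asymp1$ there, (8) holds up to $y_*+1$.

On $(y_*,\infty)$ we have $(VV')'=V'^2+qV^2>0$ and $VV'\to0$. Thus $v=-V'/V$ is positive. It satisfies $v'=v^2-q$, and $v\to1/2$ because $L_p$ is a polynomial. If $v^2<q$ at some point, then from that point on $v'$ stays below a negative constant until $v$ vanishes, which is impossible. Hence $v$ is nondecreasing and $\sqrt q\le v\le1/2$. Consequently,
$$0\le v-\sqrt q=\frac{v'}{v+\sqrt q}\le\frac{v'}v,\qquad\Big|\sqrt q-\frac12\sqrt{1-\nu/y}\Big|\le\frac1{2y}.$$
Integrate from $y_*+1$, where $v\gtrsim\nu^{-1/2}$. This gives $|V(y)|\asymp_y\theta(y)$. Since $|V'|\le|V|/2$, the proof of (8) is complete.

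The function $\theta$ varies by a bounded factor on $I_r$, so (8) gives the upper bound of the lemma. For the lower bound, let $\zeta$ be a smooth cutoff supported in $J=[r-\frac12,r+\frac12]$ and equal to one on the middle half of $J$. Multiply (1) by $\zeta^2\ell$, integrate by parts and apply the Cauchy–Schwarz inequality. This yields
$$\int\zeta^2y\ell'^2\lesssim(\nu+r)\int_J\ell^2.$$
Hence $\int\zeta^2E\lesssim_r\int_J\ell^2$, and (8) applies. ∎

Let $p\in\{h-1,h,h+1\}$, so that $\nu\asymp h$. A *packet of size $K$ at $r$* is a function
$$G=a\ell_p+b\tilde\ell_p,$$
where $a,b\in C^\infty[0,\infty)$ are supported in $I_r$ and their derivatives of orders $0,\dots,10$ are bounded by $K$.

**Lemma 3.** For such a packet, and for $u\ge0$, $j\ge0$ and $t/2\le\tau\le t$,
$$|HG(u)|\lesssim_rK\theta_p(r)\,\omega(u),\qquad\Big|\int_0^\infty G(y)\ell_j(\tau y)\,dy\Big|\lesssim_rt^CK\theta_p(r)\,\omega(\tau j).$$

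*Proof.* Let $\mathcal BG=-(yG')'$ and $Q=(\nu-y)/4$. The identities $y\ell_p'=\sqrt\nu\,\tilde\ell_p$ and $\tilde\ell_p'=-Q\ell_p/\sqrt\nu$ give
$$\mathcal BG=QG+\Big(\frac{b(yQ)'+2b'yQ}{\sqrt\nu}-(ya')'\Big)\ell_p-\Big(2\sqrt\nu\,a'+(yb')'\Big)\tilde\ell_p .$$
Define
$$\mathcal D=\frac{\mathcal B-h}{\sqrt h},\qquad\mathcal D_\tau=\mathcal D+\frac{\tau^2y/4-\tau/2}{\sqrt h}.$$
We have $|Q-h|\lesssim_r1$ on $I_r$, and $\nu\asymp h$. So $\mathcal D$ preserves the form of a packet, at the cost of two derivatives and a factor $\lesssim_r1$ in the size. The same holds for $\mathcal D_\tau$, with an extra factor $t^2$. By Lemma 2, for $0\le i\le5$,
$$\|\mathcal D^iG\|_2\lesssim_rKh^{-1/4}\theta_p(r),\qquad\|\mathcal D_\tau^iG\|_2\lesssim_rt^CKh^{-1/4}\theta_p(r).$$

Both operators are symmetric. No boundary term arises at $0$, because the coefficient $y$ vanishes there. They have the following eigenfunctions.

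- The function $J_0(2\sqrt{uy})$ is an eigenfunction of $\mathcal D$ with eigenvalue $(u-h)/\sqrt h$. Its $L^2(I_r)$ norm is $\lesssim_r(1+u)^{-1/4}$.
- By (1), $\ell_j(\tau y)$ is an eigenfunction of $\mathcal D_\tau$ with eigenvalue $(\tau j-h)/\sqrt h$. Summing Lemma 2 over windows that cover $[0,t(r+1)]$ bounds its $L^2(I_r)$ norm by $\lesssim_rt^C(1+\tau j)^{-1/4}$.

Apply the Cauchy–Schwarz inequality with $i=0$ and $i=5$ to obtain
$$(1+z(u))^5|HG(u)|\lesssim_rK\theta_p(r)\,h^{-1/4}(1+u)^{-1/4}.$$
Considering $u\ge h/2$ and $u<h/2$ separately shows that $(1+u)^{-1/4}\lesssim h^{-1/4}(1+z(u))$. This proves the first bound. The same argument with $\mathcal D_\tau$ and $u=\tau j$ proves the second. ∎

### 6.2 Proofs Related to Section 5

For a query $x$, let $F_x$ be the distribution function of $\|X-x\|$. Give a point $x'$ at distance $\delta$ from $x$ the score
$$V(x,x')=F_x(\delta-)+U\big(F_x(\delta)-F_x(\delta-)\big), \tag{9}$$
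using a fresh uniform variable $U$ for each point. Then $V(x,X)$ is uniform on $[0,1]$. Almost surely, ordering a sample by score orders it by distance, with ties broken uniformly.

**Proof of Proposition 1.** Fix the query $x$. For $a\in\{0,1\}$, put
$$q_a(u)=\inf\{s\ge0:N\,\mathrm P(V(x,X)\le s,\ Y=a)\ge u\},\qquad\inf\emptyset=\infty .$$
Let $\Gamma_0^a<\Gamma_1^a<\cdots$, for $a=0,1$, be two independent unit-rate Poisson processes. The finite values among the $q_a(\tau\Gamma_j^a)$ have the joint law of the ordered class-$a$ scores in a Poisson sample of mean size $N/\tau$. Thus $\mathrm{vote}_{ij}$ has the law of $\mathbf 1\{q_1(\tau\Gamma^1_j)<q_0(\tau\Gamma^0_i)\}$.

The variable $\Gamma^a_j$ has density $\varphi_j$. So we may take $\Phi(u,v)$ to be the probability, over the test pair, that $\mathbf 1\{q_1(v)<q_0(u)\}$ differs from the test label. ∎

**Proof of Proposition 2.** Take $p=h-1$, so that $p+\frac12=k/2$. Let
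$$G_r(y)=\chi(y-r)e^{-y/2}\ell_p(y).$$
This is a packet of size $Ce^{-r/2}$, and $e^{ty/2}G_r$ is a packet of size $Ct^{10}e^{(t-1)(r+1)/2}$. Since
$$w_{r,j}=t\int e^{ty/2}G_r(y)\ell_j(ty)\,dy,$$
Lemma 3 gives the bound on the weights.

The functions $\sqrt t\,\ell_j(t\,\cdot)$ form an orthonormal basis. Hence $\sum_jw_{r,j}\ell_j(ty)=e^{ty/2}G_r(y)$ in $L^2$. Multiply by $e^{-ty/2}$ and apply $H$. By (2), this gives $f_r=HG_r$. The series defining $f_r$ also converges in $L^1$, since $\sum_j|w_{r,j}|<\infty$.

Lemma 3 now bounds $\|f_r\|_1$ as claimed. Finally, $\sum_rG_r=H\varphi_{h-1}$ in $L^2$, so $\sum_rf_r=\varphi_{h-1}$ in $L^2$. The norms $\|f_r\|_1$ are summable, so the identity holds in $L^1$ too. ∎

**Proof of Proposition 3.** Use Proposition 1 with $\tau=1$ and $\tau=t$. Together with Proposition 2, it gives
$$\overline R_k(N)-\widetilde R=\sum_{r+r'>\xi-3}\iint\Phi(u,v)f_r(u)f_{r'}(v)\,du\,dv .$$
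By Lemma 1, the absolute value is at most
$$C\sum_{l\ge0,\ l>\xi-3}(2+l)^Ce^{-\Lambda_k(l)}\lesssim_\xi e^{-\Lambda_k(\xi)}\le\rho.\qquad∎$$

The next lemma is Stone's cone argument, with ties included. Put $\gamma=5^d+1$.

**Lemma 4.** *(i)* Fix points $x_1,\dots,x_n$ and an index $e$. Let $\mathrm{rank}_q(e)$ be the rank of $x_e$ among the neighbors of $x_q$, with $x_q$ itself excluded. Then, over the tie-breaking,
$$\sum_{q\ne e}\mathbb P(\mathrm{rank}_q(e)\le l)\le\gamma l .$$
*(ii)* For every $x'$ and $a\ge0$, we have $\mathbb P(V(X,x')\le a)\le\gamma a$.

*Proof.* A volume argument covers the unit sphere by at most $5^d$ open balls of radius $1/2$. Hence $\mathbb R^d\setminus\{0\}$ splits into at most $5^d$ cones, within each of which unit vectors are at distance less than one. If $y,y'$ lie in one cone and $\|y\|\le\|y'\|$, then
$$\|y'-y\|<(\|y'\|-\|y\|)+\|y\|=\|y'\|.$$

For (i), put the apex at $x_e$ and order the points of each cone by distance from it. The $l'$-th point has at least $l'-1$ neighbors strictly closer than $x_e$. So each cone contributes at most $l$. If $b$ other points coincide with $x_e$, each contributes at most $l/b$.

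For (ii), put the apex at $x'$. If $X$ lies in a cone, then $V(X,x')$ is at least the mass of the part of that cone within distance $\|X-x'\|$ of the apex. So each cone contributes at most $a$. On $\{X=x'\}$ the score is $U\,\mathrm P_X(\{x'\})$, so this event also contributes at most $a$. ∎

**Lemma 5.** If $|a_j|,|b_j|\le\omega(tj)$ for all $j$, then
$$\mathbb E\Big|\sum_{i,j}a_ib_j\big(\widehat R^{ij}-\overline R^{ij}(n)\big)\Big|\lesssim\gamma\sqrt{h/n}.$$

*Proof.* Put $T(\sigma,y)=\sum_{i,j}a_ib_j\mathbf 1\{\mathrm{vote}_{ij}(\sigma)\ne y\}$. Then $|T|\lesssim1$.

*Deleting one letter.* Suppose that the $l$-th letter of $\sigma$ is a one, preceded by $i_0$ zeros and $j_0$ ones. Deleting it leaves $\mathrm{vote}_{ij}$ unchanged for $j<j_0$, and replaces it by $\mathrm{vote}_{i,j+1}$ for $j\ge j_0$. In the latter case both votes vanish if $i<i_0$. For each $i\ge i_0$, monotonicity in $j$ shows that they differ for at most one $j$. So $T$ changes by at most
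$$\sum_{i\ge i_0}|a_i|\ \sup_{j\ge j_0}|b_j| .$$
Deleting a zero gives the same bound with the two sequences exchanged. Now $\max\{i_0,j_0\}\ge(l-1)/2$, and $\omega(tj)\le\omega(j)$ for $j\ge h$. In both cases the change is therefore at most
$$I(l)=Ch^{-1/2}\big(1+(l-2h)_+/\sqrt h\big)^{-3}.$$
This sequence is nonincreasing, and $\sum_lI(l)\lesssim\sqrt h$.

*Variance.* Let $S=\sum_{i,j} a_ib_j\widehat R^{ij}$. Then $nS$ is the sum of the tie-averaged values of $T$ over the $n$ leave-one-out queries. By Lemma 4(i) and summation by parts, removing observation $e$ changes this sum by at most
$$C+\sum_{q\ne e}\mathbb E\,I(\mathrm{rank}_q(e))\le C+\gamma\sum_lI(l)\lesssim\gamma\sqrt h .$$
So replacing one observation changes $S$ by $\lesssim\gamma\sqrt h/n$. The Efron–Stein inequality gives $\operatorname{Var}S\lesssim\gamma^2h/n$.

*Mean.* Let $T_s$ be the expectation of $T$ with $s$ training points. Deleting a uniformly chosen training point shows that $|T_s-T_{s-1}|\lesssim\sqrt h/s$. Telescoping for $s\ge n/2$, and using $|T|\lesssim1$ otherwise, we get
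$$|T_s-T_{n-1}|\lesssim\sqrt h\,(|s-n|+1)/n\qquad(s\ge0).$$
Since $\mathbb ES=T_{n-1}$, averaging over a Poisson $s$ of mean $n$ finishes the proof. ∎

**Proof of Proposition 4.** We may assume $\xi\ge3$. Proposition 2 and Lemmas 1 and 5 give
$$\mathbb E|\widehat R-\widetilde R|\lesssim\gamma m^{-1/2}\sum_{r+r'\le\xi-3}K_rK_{r'}\lesssim_\xi\gamma m^{-1/2}\max_{0\le l\le\xi-3}t^Ce^{t(l+2)/2-\Lambda_k(l)} .$$
We have $t^C\lesssim e^{t/2}$ and $\Lambda_k(l)\ge\Lambda_k(l+3)-3$. Now apply (7) at $l+3$. ∎

**Proof of Proposition 5.** Delete a uniformly chosen point from a training sample of size $s\ge k+1$. The prediction can change only if the deleted point is among the first $k$ neighbors and exactly $h$ of the first $2h$ labels are ones.

Condition on the query and on the $(2h+1)$-th smallest score, if there is one. The number of ones among the first $2h$ labels is then binomial. It equals $h$ with probability at most $\binom{2h}h4^{-h}\le h^{-1/2}$. Hence $|R_{k,s}-R_{k,s-1}|\lesssim\sqrt k/s$.

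It follows that $|R_{k,s}-R_{k,N}|\lesssim\sqrt k\,|s-N|/N$ for $s\ge N/2$, and this bound is trivial for $s<N/2$. Average over a Poisson $s$ of mean $\lambda$. ∎

### 6.3 Proofs Related to Section 4.1

**Proof of Theorem 1.** Insert Propositions 3–5 into (6), and use $\sqrt{k/N}\le m^{-1/2}\le\rho$. ∎

For the lower bounds we use Le Cam's method in the following form.

**Lemma 6.** Suppose that two priors on $\mathrm P$ induce laws of $D_n$ at total variation distance at most $1/2$. Suppose also that $\mathbb E_a|R_{k,N}(\mathrm P)-s_a|\le\varepsilon$ for $a=0,1$ and some numbers $s_0,s_1$. Then every estimator has worst-case error at least $|s_0-s_1|/4-\varepsilon$.

*Proof.* Integrate $|\widehat R-s_0|+|\widehat R-s_1|\ge|s_0-s_1|$ against the common part of the two laws, and apply the triangle inequality. ∎

Let $A(u)=\sum_{j<h}\varphi_j(u)$. Then $A'=-\varphi_{h-1}$ and $uA(u)\le h$. Let $\pi=\omega/\int_0^\infty\omega$. This is a probability density on $[0,\infty)$ with mean $\bar u\lesssim h$ and variance $\lesssim h$. For a function $g$, write
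$$\mathcal P_\tau g(j)=\int_0^\infty g(u)\varphi_j(u/\tau)\,du.$$
The next lemma constructs perturbations of $\pi$ that affect the vote but are nearly invisible in Poisson counts.

**Lemma 7.** For every real $r\ge2$ there are functions $g_0,g_1$ with the following properties.

1. $|g_a|\lesssim_r\pi$ and $\int g_a=0$ for $a=0,1$.
2. $\int uA(u)g_0(u)\,du\gtrsim_rh\,e^{-\Lambda_{k/2}(r)}$ and $\int Ag_1\gtrsim_re^{-\Lambda_{k/2}(r)}$.
3. For $t/2\le\tau\le t$ and $a=0,1$,
$$\sum_j\frac{(\mathcal P_\tau g_a(j))^2}{\mathcal P_\tau\pi(j)}\lesssim_rt^Ce^{-\tau(r-1)}.$$

*Proof.* For $p\in\{h,h+1\}$, put $F_p(y)=\chi(y-r)\ell_p(y)/\theta_p(r)$ and $\psi_p=HF_p$. Define
$$g_0=\frac{u\psi_{h+1}'+2\psi_{h+1}}{\sqrt h},\qquad g_1=\frac{(u\psi_h)'}{\sqrt h}.$$
The Hankel kernel depends only on $uy$, so $u\psi_p'=-H[(yF_p)']$. Therefore
$$Hg_0=\frac{F_{h+1}-yF_{h+1}'}{\sqrt h},\qquad Hg_1=-\frac{yF_h'}{\sqrt h}.$$
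These are packets at $r$ of size $\lesssim_r1/\theta_p(r)$, with $p=h+1$ and $p=h$ respectively. Lemma 3 gives $|g_a|\lesssim_r\omega$. Also $\int g_a=Hg_a(0)=0$. This proves property 1.

By unitarity, (2), Lemma 2 and the inequality $p+\frac12\ge k/2$,
$$\int\varphi_p\psi_p=\frac1{\theta_p(r)}\int\chi(y-r)e^{-y/2}\ell_p(y)^2\,dy\gtrsim_rh^{-1/2}e^{-\Lambda_{k/2}(r)} .$$
Since $ug_0=(u^2\psi_{h+1})'/\sqrt h$, integration by parts gives
$$\int uAg_0=\sqrt h\,(h+1)\int\varphi_{h+1}\psi_{h+1},\qquad\int Ag_1=\sqrt h\int\varphi_h\psi_h .$$
This proves property 2.

By (2), $\mathcal P_\tau g_a(j)=\tau\int e^{-\tau y/2}Hg_a(y)\,\ell_j(\tau y)\,dy$. Applying Lemma 3 to the packet $e^{-\tau y/2}Hg_a$ yields
$$|\mathcal P_\tau g_a(j)|\lesssim_rt^Ce^{-\tau(r-1)/2}\omega(\tau j).$$
Next, $\mathcal P_\tau\pi(j)=\tau\,\mathbb E\pi(\tau\Gamma)$, where $\Gamma$ has density $\varphi_j$. With probability at least $1/2$ we have $|\Gamma-j|\le\sqrt{2(j+2)}$. Since $\tau j/h\le1+z(\tau j)$, on this event
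$$1+z(\tau\Gamma)\lesssim t\,(1+z(\tau j)).$$
Hence $\mathcal P_\tau\pi(j)\gtrsim t^{-4}\omega(\tau j)$. Summing over $j$ proves property 3. ∎

**Proof of Theorem 2.** We work on a line in $\mathbb R^d$, identified isometrically with $\mathbb R$. Let $B$ be a large absolute constant, and choose $m_0$ large after $B$. Put
$$M=\Big\lfloor\frac N{Bk(2+\xi)}\Big\rfloor,\qquad b=\frac NM-2\bar u,\qquad\varepsilon_0=e^{-B(2+\xi)/16}.$$
Then $1\le M\le tm$, $Mh/N\gtrsim1/(B(2+\xi))$, and $b\ge Bk(2+\xi)/2$. By Chernoff's bound, a Poisson or binomial variable with mean at least $Bk(2+\xi)/2$ is smaller than $h$ with probability at most $\varepsilon_0$.

*Step 1: the priors.* Let $\mu$ be the measure with three atoms for each $e=1,\dots,M$:

| Position | Label | Mass |
|---|---|---|
| $10e$ | 0 | $u_e$ |
| $10e+2$ | 1 | $v_e$ |
| $10e+3$ | 0 | $b$ |

Let $|\mu|$ be its total mass and put $\mathrm P=\mu/|\mu|$. Let $l$ attain the maximum in (7), and apply Lemma 7 with $r=l/2+3$. Under the two priors, the pairs $(u_e,v_e)$ are i.i.d. with respective densities
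$$\pi\otimes\pi\qquad\text{and}\qquad\pi\otimes\pi+\alpha\,g_0\otimes g_1,$$
where
$$\alpha=\alpha_0\,m^{-1/2}e^{tl/2}\le\alpha_0,\qquad\alpha_0=c_1(2+\xi)^{-C_1}.$$
We take $c_1$ small and $C_1$ large, independently of $B$. By property 1, the second function is then a probability density with both marginals equal to $\pi$. Under either prior, $\mathbb E|\mu|=N$ and $\operatorname{Var}|\mu|\lesssim Mh\le N$.

*Step 2: the risks are separated.* Train on a Poisson process of intensity $\mu$. Except with probability $\varepsilon_0$, the third atom of the query's group contains at least $h$ points. In that case:

- A query at the first atom is misclassified exactly when that atom has fewer than $h$ points and the second has at least $h$.
- A query at the second atom is misclassified exactly when that atom has fewer than $h$ points.
- A query at the third atom is classified correctly.

Thus $\overline R_k(|\mu|)$ is within $\varepsilon_0$ of $|\mu|^{-1}\sum_e\Psi(u_e,v_e)$, where
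$$\Psi(u,v)=uA(u)(1-A(v))+vA(v)\in[0,2h].$$
Put $S=N^{-1}\sum_e\Psi(u_e,v_e)$ and $s_a=\mathbb E_aS$. Replacing $|\mu|^{-1}$ by $N^{-1}$ costs at most $\big||\mu|-N\big|/N$. Also $\operatorname{Var}S\le4Mh^2/N^2\lesssim k/N$. Together with Proposition 5, this gives
$$\mathbb E_a|R_{k,N}(\mathrm P)-s_a|\le C\sqrt{k/N}+\varepsilon_0. \tag{10}$$
The terms of $\Psi$ that depend on only one variable have the same mean under both priors. By property 2 and Lemma 1,
$$s_0-s_1=\frac{M\alpha}N\int uAg_0\int Ag_1\ \gtrsim_\xi\ \frac{\alpha}B\,e^{-\Lambda_k(l+6)}\ \gtrsim_\xi\ \frac\rho B. \tag{11}$$
The implied constants do not depend on $B$.

*Step 3: the samples are close.* Put $n'=n+C_2\sqrt n$ and $\tau=N/n'$. For $m_0$ large we have $t/2\le\tau\le t$, and
$$(t-\tau)\,l\le C_2\,n^{-1/2}\log m\le1.$$
Observe a Poisson process of intensity $\mu/\tau$. Under either prior, its size has mean $n'$ and variance $n'+\operatorname{Var}|\mu|/\tau^2\lesssim n$. Choose the absolute constant $C_2$ so that the size is less than $n$ with probability at most $1/8$. Otherwise, the first $n$ points in a random ordering form an i.i.d. sample from $\mathrm P$.

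The count vectors of the $M$ groups are i.i.d. Let $\delta$ be the chi-square divergence of the law of one such vector under the second prior from its law under the first. By property 3,
$$M\delta=M\alpha^2\prod_{a=0}^1\sum_j\frac{(\mathcal P_\tau g_a(j))^2}{\mathcal P_\tau\pi(j)}\lesssim_\xi\alpha_0^2\,t^Ce^{(t-\tau)l-4\tau}\lesssim\alpha_0^2 .$$
Our choice of $c_1,C_1$ makes $M\delta\le1/100$. The two laws of the process are then within $\frac12\sqrt{e^{1/100}-1}<1/8$ in total variation. So the two laws of $D_n$ are within $3/8$.

Since $\rho\ge e^{-\xi}$, (11) shows that $\varepsilon_0\le(s_0-s_1)/8$ for $B$ large. Fix such a $B$. Lemma 6 and (10) yield
$$\mathfrak M\ge c(2+\xi)^{-C}\rho-Cm^{-1/2}. \tag{12}$$
If $t\ge4$, then $\rho\ge m^{-1/4}$ and $\xi\le\log m$. In this case (12) proves the theorem for $m\ge m_0$.

*Step 4: the case $t<4$.* It suffices to show that $\mathfrak M\gtrsim_\xi m^{-1/2}$, because this bound absorbs the last term of (12).

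Let $\mathrm P_v$ be the distribution above with $u_e=0$, $v_e=v$ and $b=N/M-v$, where $v\le21h$. Its risk is within $\varepsilon_0$ of $(M/N)J(v)$, where
$$J(v)=v\,\mathbb P(\mathrm{Bin}(N,v/N)<h).$$
At $v_-=h/(1+4/\sqrt h)$, Chebyshev's inequality gives $J(v_-)\ge h/8$. At $v_+=h+20\sqrt h$, Chernoff's bound gives $J(v_+)\le h/16$.

The interval $[v_-,v_+]$ lies in $[h/5,21h]$ and has length at most $24\sqrt h$. Divide it into $O(\sqrt{n/h})$ pieces of length at most $h/(10\sqrt n)$. The endpoints $v,v'$ of some piece satisfy $|J(v)-J(v')|\gtrsim h\sqrt{h/n}$. The chi-square divergence between $\mathrm P_v$ and $\mathrm P_{v'}$ is at most
$$\frac MN(v-v')^2\,\frac{10}h\le\frac1{10n}.$$
Lemma 6 therefore gives $\mathfrak M\ge c\,m^{-1/2}/(B(2+\xi))-\varepsilon_0$. Since $t<4$, we have $\varepsilon_0\le m^{-B/64}$. This is negligible for $B\ge64$ and $m\ge m_0$. ∎

**Proof of Corollary 1.** If $\xi\le4k$, the infimum in (3) is attained at $s=0$, which gives the first statement. The second follows by taking logarithms in (3). The third follows from $e^{-\xi}\le\rho\le e^{-\xi/2}$ and Theorems 1 and 2. ∎

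### 6.4 Proofs Related to Section 4.2

**Proof of Theorem 3.** Note that $N^k/n^{k+1}=t^k/n$.

*Upper bound.* The scores (9) can be computed from $\mathrm P_X$. For an index $q$ and a set $J$ of $k$ other indices, define
$$K(q,J)=\binom Nk\,\mathbf 1\{\mathrm{maj}(Y_J)\ne Y_q\}\ \mathbb E_U\Big(1-\max_{e\in J}V(X_q,X_e)\Big)^{N-k}.$$
Summing over the possible sets of $k$ nearest neighbors in a sample of size $N$ shows that $\mathbb EK(q,J)=R_{k,N}$. Our estimator is the average of $K(q,J)$ over all $(q,J)$, clipped to $[0,1]$.

Put $\lambda=N/(2k)$ and $W(x,x')=\mathbb E_Ue^{-\lambda V(x,x')}\le1$. Then
$$0\le K(q,J)\le N^k\prod_{e\in J}W(X_q,X_e).$$
Uniformity of the scores gives $\mathbb EW(x,X)\le1/\lambda$. Lemma 4(ii) gives $\mathbb EW(X,x')\le\gamma/\lambda$.

View $(q,J)$ as a star with center $q$. If two stars share $s\ge1$ vertices, their union is a connected graph on $2k+2-s$ vertices. Keep the factors $W$ along a spanning tree, bound the others by one, and integrate out the leaves successively. This gives
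$$\mathbb E\,K(q,J)K(q',J')\le N^{2k}(\gamma/\lambda)^{2k+1-s}\le C_{k,d}N^{s-1}.$$
Such pairs form a fraction at most $C_kn^{-s}$ of all pairs, and disjoint stars give independent terms. The variance of the average is therefore at most
$$C_{k,d}\sum_{s=1}^{k+1}N^{s-1}n^{-s}\le C_{k,d}\,t^k/n.$$

*Lower bound.* Let $\mathrm P_X$ be uniform on $\{1,\dots,N\}$, and put $\eta_e=\mathrm P(Y=1\mid X=e)$. Under the first prior, the $\eta_e$ are i.i.d. uniform on $[0,1]$. Under the second, they are i.i.d. with density
$$1+\alpha\,\mathsf P_{k+1}(2\eta-1),\qquad\alpha=\tfrac12\min\big\{1,\sqrt{t^k/n}\big\},$$
where $\mathsf P_{k+1}$ is the Legendre polynomial, which is bounded by one on $[-1,1]$. The two densities have equal moments up to order $k$. Their moments of order $k+1$ differ by $c_k\alpha$.

Condition on $X_1,\dots,X_n$. The labels at a point observed at most $k$ times have the same law under both priors. Every other point contributes at most $\alpha^2$ to the Kullback–Leibler divergence, by data processing. The expected number of such points is at most $n^{k+1}/N^k$. So the divergence is at most $1/4$, and the total variation distance is at most $1/2$.

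Given the positions of a test point and its $k$ neighbors, the error probability is a polynomial in the $\eta_e$. It has degree at most $k$ in each variable unless all $k+1$ positions coincide. In that case it equals
$$\Upsilon(\eta)=\eta+(1-2\eta)\,\mathbb P(\mathrm{Bin}(k,\eta)\ge h).$$
The derivative of the binomial tail is a nonzero multiple of $(\eta(1-\eta))^{h-1}$, so $\Upsilon$ has degree exactly $k+1$. The positions coincide with probability $\mathbb P(\mathrm{Bin}(N,1/N)\ge k)\ge c_k$. Hence the prior means of $R_{k,N}$ differ by at least $c_k\alpha$.

Changing one $\eta_e$ changes $R_{k,N}$ by at most the probability that the test point or one of its $k$ neighbors lies at $e$. For a test point at distance $j$ from $e$, this requires fewer than $k$ training points on $j$ sites that are strictly closer. The probability is thus at most
$$\frac2N\sum_{j=0}^{N-1}\mathbb P(\mathrm{Bin}(N,j/N)<k)\le\frac{C_k}N.$$
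By the Efron–Stein inequality, $R_{k,N}$ has variance at most $C_k/N$ under either prior. Lemma 6 gives
$$\mathfrak M^\circ\ge c_k\alpha-C_kN^{-1/2}.$$
Since $\alpha\sqrt N\ge\sqrt t/2$, this proves the claim when $t$ exceeds a constant $t_k$.

For $t\le t_k$, take all $\eta_e$ equal to a common value $\eta$, so that $R_{k,N}=\Upsilon(\eta)$. Fix a closed subinterval of $(0,1)$ on which $\Upsilon'$ does not vanish, and choose two values in it at distance $c_k/\sqrt n$. Lemma 6 gives $\mathfrak M^\circ\ge c_k/\sqrt n$, which is the required order. ∎

## 7 Conclusion

We have determined, up to logarithmic factors, the distribution-free minimax error of extrapolating the learning curve of binary $k$-NN in fixed dimension. The result covers every target size and every odd $k$ up to a constant fraction of the sample size. The exponent moves from that of the species problem to $n/(2N)$ as $k$ passes the scale $\log n$. For fixed $k$, a known feature distribution extends the range of extrapolation to $o(n^{1+1/k})$. We have not determined the exact logarithmic factors, the optimal dependence on $d$, or the rate for a known feature distribution when $k$ grows.
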